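# THE SHARP SMOOTHNESS THRESHOLD FOR GENERIC EXACTNESS OF CODERIVATIVE FORMULAS IN PARAMETRIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Li, Liao and Yao obtained exact coderivative formulas for efficient point maps by assuming upper Lipschitzian selections. We study how far this assumption can be removed. We consider $C^1$ problems with $n\ge2$ decision variables, Banach parameter and objective spaces, and locally bounded constraints given by a submersion and a closed semialgebraic set. If the data are $C^{n-1,1}$ in the decision variable, locally uniformly in the parameter, then the formula for the mixed coderivative is exact on a dense $G_\delta$ subset of the graph, for all uniformly positive multipliers. With data of class $C^{n-1,\alpha}$ for every $\alpha<1$, it can fail at every point. Even with $C^\infty$ data, the Fréchet formula can fail at every point, and so can the mixed formula at multipliers arbitrarily close to the uniformly positive ones.

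## 1. INTRODUCTION

Sensitivity analysis in vector optimization describes how the efficient values of a problem respond to a change of parameters. Tanino [22] studied this question through contingent derivatives. The approach through coderivatives was developed by Huy, Mordukhovich and Yao [15], Chuong and Yao [8], and Xue, Li, Liao and Yao [25]. See Xue [24] for a later finite-dimensional treatment.

For a smooth objective $F$, a constraint map $C$ and the efficient point map $\mathcal F$, the central formula of this theory is

$$
D^*\mathcal F(\bar p,\bar y)(y^*)=\nabla_pF(\bar p,\bar x)^*y^*+D^*C(\bar p,\bar x)\big(\nabla_xF(\bar p,\bar x)^*y^*\big).\tag{1}
$$

Here $y^*$ is uniformly positive and $\bar x\in M(\bar p,\bar y)$, where $M(p,y)=\{x\in C(p)\mid F(p,x)=y\}$. In [25, Corollary 3.3 and Theorem 3.2], the inclusion $\supset$ requires an upper Lipschitzian selection of $M$. It is proved first for the Fréchet coderivative and then carried over to the limiting ones by regularity of the constraints. A second selection hypothesis is imposed on $\mathcal R(p,y)=\mathcal F(p)\cap(y-K)$, where $K$ is the ordering cone.

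Related exact formulas rest on comparable assumptions. Mordukhovich, Nam and Yen [20] use an upper Lipschitzian selection of the solution map of a scalar problem. Benko and Mehlitz [4] obtain equalities for Fréchet normals under the weaker condition of fuzzy inner calmness\*, and Hai, Lara and Mordukhovich [14] use nearly-isolated calmness. Formulas for derivatives of efficient solution maps use injectivity [18] or a linear error bound [2]. Selections can be avoided for convex problems [1]. Generic results are available for semialgebraic problems under canonical perturbations [10].

In this paper the problem is fixed and nonconvex, and no selection is assumed. We take $x\in\mathbb R^n$ and locally bounded operator constraints $h(p,x)\in\Theta$, where $F$ and $h$ are $C^1$, $\nabla h$ is surjective, and $\Theta$ is closed and semialgebraic. For $n\ge2$ we prove the following.

* If the data are $C^{n-1,1}$ in $x$, locally uniformly in $p$, then (1) holds for the mixed coderivative on a dense $G_\delta$ subset of $\operatorname{gph}\mathcal F$, for every solution and every uniformly positive multiplier (Theorem 3.1).
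* With data of class $C^{n-1,\alpha}$ for all $\alpha<1$, it can fail at every point, for every solution and every multiplier (Theorem 3.2).

Thus the threshold depends only on the number of decision variables. Theorem 3.3 gives two $C^\infty$ examples. In the first, the Fréchet formula fails at every point, so Theorem 3.1 cannot be reached through Fréchet exactness under any weakening of the selection hypothesis. The second shows that the restriction on the multiplier cannot be dropped. To our knowledge, neither the generic exactness nor these limits to it have been established before.

The proof of Theorem 3.1 combines an estimate of Morse–Sard type with a descent through the graph of $\mathcal F$, which need not be closed. The estimate adapts Yomdin's polynomial approximation method [26] and the density arguments of Bates [3] and Figalli [11]. The example in Theorem 3.2 uses Grinberg's form [13] of Whitney's counterexample [23] to Morse's theorem [21] at low smoothness.

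Section 2 recalls the definitions and the facts that we cite. In Section 3 we prove the two inclusions in (1), deduce generic exactness, and construct the examples.

All spaces are real Banach spaces, and products carry the sum norm. The closed ball with center $e$ and radius $r$ is $B_r(e)$, and $|T|$ is the Lebesgue outer measure of a set $T$. For a closed convex cone $K\subset Y$ we put

$$
K^*_{up}=\{y^*\in Y^*\mid \exists\,\beta>0:\ \langle y^*,\kappa\rangle\ge\beta\|\kappa\|\ \text{ for all }\kappa\in K\}.
$$

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1.** [19]. Let $\Omega$ be a subset of a Banach space, $\bar z\in\Omega$ and $\varepsilon\ge0$.

(i) The set $\hat N_\varepsilon(\bar z,\Omega)$ consists of all $z^*$ such that, for every $\varepsilon'>\varepsilon$, one has $\langle z^*,z-\bar z\rangle\le\varepsilon'\|z-\bar z\|$ for all $z\in\Omega$ near $\bar z$. The cone $N(\bar z,\Omega)$ consists of the weak\* limits of sequences $z_j^*\in\hat N_{\varepsilon_j}(z_j,\Omega)$, where $\varepsilon_j\to0$ and $z_j\to\bar z$ in $\Omega$.

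(ii) Let $G:P\rightrightarrows Y$ and $\bar e\in\operatorname{gph}G$. The *Fréchet coderivative* $\hat D^*G(\bar e)(y^*)$ and the *normal coderivative* $D_N^*G(\bar e)(y^*)$ consist of all $p^*$ such that $(p^*,-y^*)$ belongs to $\hat N_0(\bar e,\operatorname{gph}G)$ and to $N(\bar e,\operatorname{gph}G)$, respectively. The *mixed coderivative* $D_M^*G$ is defined like $D_N^*G$, except that the $Y^*$-components must converge in norm.

One has $D_M^*G\subset D_N^*G$, with equality if $Y$ is finite-dimensional. In that case we write $D^*G$.

**Proposition 2.1.**

(i) [5, 9]. *A semialgebraic set-valued map has a semialgebraic selection on its domain. If its values are finite, its graph is a finite union of graphs of semialgebraic maps. The domain of a semialgebraic map is a finite union of semialgebraic $C^1$ manifolds on each of which the map is $C^1$.*

(ii) [17]. *A semialgebraic set is a finite union of quasi-convex sets. That is, for some constant $L$, any two points $z,z'$ of one piece are joined in that piece by an arc of length at most $L\|z-z'\|$.*

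(iii) [5, 6]. *A closed semialgebraic set $\Theta$ has a finite partition into embedded $C^\infty$ manifolds, called strata, such that $N(z,\Theta)\subset(T_z\Sigma)^\perp$ whenever $z$ lies in the stratum $\Sigma$.*

Any Whitney stratification satisfies (iii). Indeed, Fréchet normals are orthogonal to the stratum through their base point, and Whitney's condition (a) preserves this in the limit.

For a closed cube $Q\subset\mathbb R^s$, let $\|\cdot\|_Q$ be the supremum norm, and put

$$
\operatorname{cv}_Q(g)=\{g(w)\mid w\in Q,\ \nabla g(w)=0\}.
$$

If $s=0$, then $Q$ is a point and the value of $g$ counts as critical. The class $C^{k,\alpha}$ consists of the $C^k$ maps whose $k$th derivatives are Hölder continuous with exponent $\alpha$. For $k\ge1$, the Arzelà–Ascoli theorem shows that a closed ball of $C^{k,1}(Q)$ is compact for $\|\cdot\|_Q$, and that uniform convergence in this ball implies $C^1$ convergence.

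## 3. MAIN RESULTS

Let $P$ and $Y$ be Banach spaces and let $K\subset Y$ be a pointed closed convex cone. Given $F:P\times\mathbb R^n\to Y$, $h:P\times\mathbb R^n\to\mathbb R^m$ and $\Theta\subset\mathbb R^m$, consider the problem

$$
\operatorname{Min}_K\{F(p,x)\mid x\in C(p)\},\qquad C(p)=\{x\in\mathbb R^n\mid h(p,x)\in\Theta\}.\tag{2}
$$

Put $\bar F(p)=F(p,C(p))$, and let $\mathcal F(p)$ be the set of all $y$ with $\bar F(p)\cap(y-K)=\{y\}$. We abbreviate

$$
A=\operatorname{gph}\bar F,\qquad E=\operatorname{gph}\mathcal F,\qquad \Phi(p,x)=(p,F(p,x)).
$$

The following assumptions stand throughout.

**(A1)** The maps $F$ and $h$ are $C^1$, the set $\Theta$ is closed and semialgebraic, and the full derivative $\nabla h(p,x)$ is surjective at every point of $\operatorname{gph}C$.

**(A2)** Every $p\in P$ has a neighborhood $U$ such that $C(U)$ is bounded.

We say that *the data are $C^{k,1}$ in $x$* if every point has a neighborhood $U\times V$ such that the maps $F(p,\cdot)$ and $h(p,\cdot)$, $p\in U$, are bounded in $C^{k,1}(V)$.

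Denote the right side of (1) by $\Lambda(\bar p,\bar x)(y^*)$. By (A1) and [19, Theorem 1.17], we have $N((\bar p,\bar x),\operatorname{gph}C)=\nabla h(\bar p,\bar x)^*N(h(\bar p,\bar x),\Theta)$. Hence, with all derivatives taken at $(\bar p,\bar x)$,

$$
\Lambda(\bar p,\bar x)(y^*)=\{\nabla_pF^*y^*+\nabla_ph^*z^*\mid z^*\in N(h(\bar p,\bar x),\Theta),\ \nabla_xF^*y^*+\nabla_xh^*z^*=0\}.\tag{3}
$$

By (A2), if $p_j\to p$ and $x_j\in C(p_j)$, then a subsequence of $(x_j)$ converges to a point of $C(p)$. Thus $\Phi$ maps closed subsets of $\operatorname{gph}C$ onto closed sets. In particular, $A$ is closed, and

$$
\text{every sequence }(p_j,y_j)\in A\text{ with }(p_j)\text{ convergent has a convergent subsequence.}\tag{4}
$$

Fix a stratification of $\Theta$ as in Proposition 2.1(iii). The next notion replaces the selection hypothesis. It involves no rate of convergence.

**Definition 3.1.** The *type* of $(p,x)\in\operatorname{gph}C$ is the pair $(\Sigma,s)$, where $\Sigma$ is the stratum containing $h(p,x)$ and

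$$
s=\dim\{v\in\mathbb R^n\mid \nabla_xF(p,x)v=0,\ \nabla_xh(p,x)v\in T_{h(p,x)}\Sigma\}.
$$

Let $\bar e=(\bar p,\bar y)\in E$. A solution $\bar x\in M(\bar e)$ is *persistent* if, for every neighborhood $V$ of $\bar x$ and all $e=(p,y)\in E$ sufficiently near $\bar e$, there is $x\in M(e)\cap V$ such that $(p,x)$ has the type of $(\bar p,\bar x)$.

We first show that persistence is generic, by a category argument in the manner of Fort [12].

**Proposition 3.1.** *There is a dense $G_\delta$ subset $E_0$ of $E$ such that every $x\in M(e)$ is persistent whenever $e\in E_0$. If $M$ is single-valued on $E$, then $E_0$ can be taken open in $E$.*

*Proof.* By (4), the sets

$$
\{a\in A\mid a-(0,\kappa)\in A\text{ for some }\kappa\in K\text{ with }\|\kappa\|\ge1/i\},\qquad i\in\mathbb N,
$$

are closed. Their union is $A\setminus E$. So $E$ is a $G_\delta$ subset of a complete metric space, and hence a Baire space.

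Each set $h^{-1}(\Sigma)$ is locally closed, and $s$ is upper semicontinuous on it. The points of a given type therefore form a locally closed set. It follows that $\operatorname{gph}C$ is a countable union of closed sets $Z_i$ on each of which the type is constant. For every closed ball $B\subset\mathbb R^n$ with rational center and radius, the set

$$
E_{i,B}=E\cap\Phi\big(Z_i\cap(P\times B)\big)
$$

is closed in $E$. Let $E_0$ be the complement in $E$ of the relative boundaries of these countably many sets. It is a dense $G_\delta$ set.

Given $e=(p,y)\in E_0$, $x\in M(e)$ and a neighborhood $V$ of $x$, choose $i$ and $B$ with $(p,x)\in Z_i$ and $x\in B\subset V$. Then $e$ lies in $E_{i,B}$, and therefore in its relative interior. This proves persistence.

If $M$ is single-valued on $E$, it is continuous there by (A2). The type then partitions $E$ into finitely many locally closed sets. Their relative boundaries are nowhere dense, so the union of their relative interiors can serve as $E_0$. ∎

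The following upper estimate is of the kind obtained in [15, 25]. We include a proof because we assume no selection of $\mathcal R$ and control $M$ only along $E$.

**Proposition 3.2.** *If $\bar x\in M(\bar e)$ is persistent and $y^*\in K^*_{up}$, then*

$$
D_M^*\mathcal F(\bar e)(y^*)\subset\Lambda(\bar p,\bar x)(y^*).
$$

*Proof.* Let $\beta$ be as in the definition of $K^*_{up}$, and let $p^*$ belong to the left side. We can absorb the norm-convergent $Y^*$-components into the errors. This gives $e_j=(p_j,y_j)\to\bar e$ in $E$, $p_j^*\to p^*$ weak\*, and $\varepsilon_j\in(0,\beta]$ tending to zero, such that the functionals $\ell_j(p,y)=\langle y^*,y\rangle-\langle p_j^*,p\rangle$ satisfy

$$
\ell_j(e-e_j)\ge-\varepsilon_j\|e-e_j\|\quad\text{for all }e\in E\text{ near }e_j.
$$

For $a=(p,y)\in A$, a minimizer of $y^*$ on the compact set $\bar F(p)\cap(y-K)$ is efficient. Thus $a=e+(0,\kappa)$ with $e\in E$ and $\kappa\in K$. If $a\to e_j$, then $e\to e_j$, by (4) and the efficiency of $e_j$. Hence, for $a\in A$ near $e_j$,

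$$
\ell_j(a-e_j)\ge-\varepsilon_j\|e-e_j\|+\beta\|\kappa\|\ge-\varepsilon_j\|a-e_j\|.
$$

Choose $x_j\in M(e_j)$ with $x_j\to\bar x$, and let $b$ be a Lipschitz constant of $\Phi$ near $(\bar p,\bar x)$. Substituting $a=\Phi(p,x)$ gives, for large $j$,

$$
-\nabla\Phi(p_j,x_j)^*\ell_j\in\hat N_{b\varepsilon_j}((p_j,x_j),\operatorname{gph}C).
$$

In the limit, $(p^*-\nabla_pF^*y^*,-\nabla_xF^*y^*)\in N((\bar p,\bar x),\operatorname{gph}C)$, as required. ∎

For the converse inclusion we need two auxiliary facts on critical values. Fix integers $s\ge0$ and $k\ge\max\{1,s-1\}$. Let $\mathcal P$ be the space of real polynomials of degree at most $k$ on $\mathbb R^s$.

**Proposition 3.3.** *There are $N_0\in\mathbb N$ and $L\ge1$, depending only on $s$ and $k$, with the following property. For every cube $J\subset\mathbb R^s$, the set $\{(\pi,t)\mid\pi\in\mathcal P,\ t\in\operatorname{cv}_J(\pi)\}$ is a union of $N_0$ sets, within each of which*

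$$
|t-t'|\le L\|\pi-\pi'\|_J.
$$

*Proof.* By an affine change of variables we may take $J=[0,1]^s$. The set in question is semialgebraic, and a polynomial has finitely many critical values. By Proposition 2.1(i), the set is a finite union of graphs of functions $\pi\mapsto\pi(w(\pi))$. Each is defined on a semialgebraic $C^1$ manifold, on which $w$ is a $C^1$ map into $J$ with $\nabla\pi(w(\pi))=0$.

The derivative of such a function in a tangent direction $\dot\pi$ is $\dot\pi(w(\pi))$, whose modulus is at most $\|\dot\pi\|_J$. Split the manifolds by Proposition 2.1(ii) and integrate along arcs. ∎

Put $q=1/(2L)$. Let $Q\subset\mathbb R^s$ be a cube of side at most one, and let $\mathcal B$ be a closed ball of $C^{k,1}(Q)$. Call a nonempty set $T\subset\mathbb R$ *admissible* if there are $g_t\in\mathcal B$, $t\in T$, such that

$$
t\in\operatorname{cv}_Q(g_t)\quad\text{and}\quad\|g_t-g_{t'}\|_Q\le q|t-t'|\qquad(t,t'\in T).
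$$

**Proposition 3.4.** *Let $\gamma(\theta)$ be the supremum of $|T+[-\theta,\theta]|$ over all admissible sets $T$. Then $\gamma(\theta)\to0$ as $\theta\downarrow0$.*

*Proof.* If $s=0$, an admissible set has only one point. Let $s\ge1$. Extend a family $(g_t)$ by continuity to the closure of $T$, affinely across the bounded gaps, and by constants on the two unbounded ones. We obtain a $q$-Lipschitz map $g:\mathbb R\to(\mathcal B,\|\cdot\|_Q)$. The set

$$
T(g)=\{t\in\mathbb R\mid t\in\operatorname{cv}_Q(g_t)\}
$$

is compact and contains $T$. We first prove that $|T(g)|=0$ for every such map. The constants $b_i$ below depend only on $s$, $k$ and $\mathcal B$.

For $w\in Q$, let $\tau(w)$ be the fixed point of the contraction $t\mapsto g_t(w)$. Since $q\le1/2$,

$$
|\tau(w')-\tau(w)|\le2\,|g_{\tau(w)}(w')-g_{\tau(w)}(w)|.\tag{5}
$$

Thus $\tau$ is Lipschitz. The set $W=\{w\in Q\mid(\nabla g_{\tau(w)})(w)=0\}$ is closed, and $T(g)=\tau(W)$.

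Let $J\subset Q$ be a cube of side $\delta$. For $w\in J$, let $\pi_w\in\mathcal P$ be the Taylor polynomial of $g_{\tau(w)}$ at $w$. As $k+1\ge s$,

$$
\|g_{\tau(w)}-\pi_w\|_J\le b_1|J|.
$$

If $w\in W\cap J$, then $\tau(w)\in\operatorname{cv}_J(\pi_w)$. When two such pairs $(\pi_w,\tau(w))$ and $(\pi_{w'},\tau(w'))$ lie in the same piece of Proposition 3.3,

$$
|\tau(w)-\tau(w')|\le\tfrac12|\tau(w)-\tau(w')|+2Lb_1|J|.
$$

Consequently,

$$
|\tau(W\cap J)|\le4N_0Lb_1|J|.\tag{6}
$$

In particular, $\tau$ maps null subsets of $W$ to null sets.

Next let $\omega$ be the oscillation of $\tau$ on $J$. For $w,w'\in J$ we have $|g_{\tau(w)}(w')-\tau(w)|\le(1+q)\omega$. So $\|\pi_w-\tau(w)\|_J\le2\omega+b_1|J|$. By (5) and the equivalence of norms on $\mathcal P$, for almost every $w\in J$,

$$
\|\nabla\tau(w)\|\le2\|\nabla\pi_w(w)\|\le b_2(\omega+|J|)/\delta.
$$

Moreover, $\nabla\tau=0$ on $W$ by (5). Morrey's inequality with exponent $2s$ now gives

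$$
\omega\le b_3\delta\Big(\frac1{|J|}\int_J\|\nabla\tau\|^{2s}\Big)^{1/(2s)}\le b_4(\omega+|J|)\Big(\frac{|J\setminus W|}{|J|}\Big)^{1/(2s)}.
$$

Hence $\omega=o(|J|)$ as $J$ shrinks to a density point of $W$. Given $\varepsilon>0$, Vitali's theorem covers almost all of $W$ by disjoint cubes $J\subset Q$ on which $\omega\le\varepsilon|J|$. The remainder has null image by (6). Thus $|T(g)|\le\varepsilon|Q|$, and $T(g)$ is null.

Finally, take $q$-Lipschitz maps $g^j:\mathbb R\to\mathcal B$ and $\theta_j\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(g^j)$ converges locally uniformly to such a map $g$. The sets $T(g^j)$ are uniformly bounded. If $t_j\in T(g^j)$ and $t_j\to t$ along this subsequence, then $g^j_{t_j}\to g_t$ in $C^1(Q)$, so $t\in T(g)$. Therefore the sets $T(g^j)+[-\theta_j,\theta_j]$ eventually lie in any given open neighborhood of the null set $T(g)$. Their measures tend to zero along the subsequence, which proves the assertion. ∎

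We can now prove the converse inclusion.

**Proposition 3.5.** *Let $\bar x\in M(\bar e)$ be persistent, and let $(\bar p,\bar x)$ have type $(\Sigma,s)$. Suppose that the data are $C^{k,1}$ in $x$ for some $k\ge\max\{1,s-1\}$. If $y^*\in K^*_{up}$ and $z^*\in(T_{h(\bar p,\bar x)}\Sigma)^\perp$ satisfy $\nabla_xF^*y^*+\nabla_xh^*z^*=0$ at $(\bar p,\bar x)$, then*

$$
p^*:=\nabla_pF^*y^*+\nabla_ph^*z^*\in D_M^*\mathcal F(\bar e)(y^*).
$$

*Proof.* Put $\ell(p,y)=\langle y^*,y\rangle-\langle p^*,p\rangle$, and let $\beta$ be as in the definition of $K^*_{up}$. Suppose that the conclusion fails. Then there are $c\in(0,\beta]$ and $r>0$ such that

$$
-\ell\notin\hat N_c(e,E)\quad\text{for all }e\in E\cap B_r(\bar e).\tag{7}
$$

*Step 1. We represent the values of $\ell$ on $E$ as critical values.* Near $h(\bar p,\bar x)$, write $\Sigma=\psi^{-1}(0)$ for a smooth submersion $\psi$ into $\mathbb R^d$. Then $z^*=\nabla\psi^*\lambda$ for some $\lambda\in\mathbb R^d$. Define

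$$
G=(F,\psi\circ h),\qquad\mathcal L(p,x)=\langle(y^*,\lambda),G(p,x)\rangle-\langle p^*,p\rangle.
$$

We have $\nabla\mathcal L(\bar p,\bar x)=0$. At nearby points of type $(\Sigma,s)$, the kernel of $\nabla_xG$ has dimension $s$.

Choose a bounded linear map $R_1:Y\times\mathbb R^d\to\mathbb R^{n-s}$ that is injective on the range of $\nabla_xG(\bar p,\bar x)$. Choose also a linear map $R_2:\mathbb R^n\to\mathbb R^s$ that is injective on its kernel. By the implicit function theorem, for $e=(p,y)$ near $\bar e$ and $w$ near $0$, the system

$$
R_1G(p,x)=R_1(y,0),\qquad R_2(x-\bar x)=w\tag{8}
$$

has a unique solution $x=\xi(e,w)$ near $\bar x$, and $\xi$ is $C^1$. As maps of $x$, the left sides of (8) are uniformly bounded in $C^{k,1}$ and have uniformly invertible derivatives. Hence the maps $\xi(e,\cdot)$ are uniformly bounded in $C^{k,1}$ near $0$.

Put $g_e(w)=\mathcal L(p,\xi(e,w))$. The function $(e,w)\mapsto g_e(w)$ is $C^1$, with zero derivative at $(\bar e,0)$. After decreasing $r$, we can therefore fix a small cube $Q$ centered at $0$ and a closed ball $\mathcal B\subset C^{k,1}(Q)$ such that

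$$
g_e\in\mathcal B,\qquad\|g_e-g_{e'}\|_Q\le qc\|e-e'\|\qquad(e,e'\in B_r(\bar e)).\tag{9}
$$

We claim that, after a further decrease of $r$,

$$
\ell(e)\in\operatorname{cv}_Q(g_e)\quad\text{for all }e\in E\cap B_r(\bar e).\tag{10}
$$

Indeed, persistence gives $x\in M(e)$ as close to $\bar x$ as needed, with $(p,x)$ of type $(\Sigma,s)$. Then $G(p,x)=(y,0)$, so $x=\xi(e,w)$ for $w=R_2(x-\bar x)\in Q$, and $g_e(w)=\ell(e)$. At $(p,x)$, both sides of the inclusion $\ker\nabla_xG\subset\ker(R_1\nabla_xG)$ have dimension $s$, so they coincide. Differentiating (8) in $w$ gives $R_1\nabla_xG\,\nabla_w\xi=0$. Thus $\nabla_xG\,\nabla_w\xi=0$, and $\nabla g_e(w)=0$. This proves (10).

*Step 2. We descend from $\bar e$.* Fix $\theta>0$. As in the transfinite proof of Ekeland's principle, we define points $a_\alpha\in A$, indexed by ordinals, such that $a_0=\bar e$ and

$$
c\|a_\alpha-a_{\alpha'}\|\le\ell(a_\alpha)-\ell(a_{\alpha'})\qquad(\alpha<\alpha').\tag{11}
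$$

We stop as soon as $\ell(a_\alpha)\le\ell(\bar e)-cr$. Until then $a_\alpha\in B_r(\bar e)$ by (11), and we continue as follows.

* If $a_\alpha\in E$, use (7) to choose $a_{\alpha+1}\in E$ with $0<c\|a_\alpha-a_{\alpha+1}\|\le\ell(a_\alpha)-\ell(a_{\alpha+1})\le\theta$. Call this a *short step*.
* If $a_\alpha\in A\setminus E$, choose $a_{\alpha+1}=a_\alpha-(0,\kappa)\in A$ with $\kappa\in K\setminus\{0\}$. Call this a *jump*. It respects (11) because $c\le\beta$.
* At a limit ordinal, the preceding points form a Cauchy net by (11). Take its limit, which lies in the closed set $A$.

The values $\ell(a_\alpha)$ strictly decrease, so the process stops at a countable ordinal $\nu$. By (11) and transfinite induction,

$$
a_\nu-\bar e=\sum_{\alpha<\nu}(a_{\alpha+1}-a_\alpha),\tag{12}
$$

where the sum converges absolutely.

*Step 3. The short steps are negligible.* Let $T$ be the set of values $\ell(a_\alpha)$ at which a short step starts. By (9), (10) and (11), this set is admissible. The corresponding intervals $(\ell(a_{\alpha+1}),\ell(a_\alpha))$ are disjoint and lie in $T+[-\theta,0]$. Hence the norms of the short steps add up to at most $\gamma(\theta)/c$.

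The jumps in (12) add up to an element of $\{0\}\times(-K)$. We have thus found $a^\theta=a_\nu\in A$ and $\kappa^\theta\in K$ with

$$
\|a^\theta-\bar e+(0,\kappa^\theta)\|\le\gamma(\theta)/c,\qquad\ell(a^\theta)\le\ell(\bar e)-cr.
$$

Neither $Q$ nor $\mathcal B$ depends on $\theta$, so $\gamma(\theta)\to0$ as $\theta\downarrow0$ by Proposition 3.4. The $P$-component of $a^\theta$ therefore tends to $\bar p$. By (4), some sequence of these points converges to a point $(\bar p,y)\in A$. It satisfies $y\in\bar y-K$ and $\ell(\bar p,y)\le\ell(\bar e)-cr$, so $y\ne\bar y$. This contradicts $\bar y\in\mathcal F(\bar p)$. ∎

These propositions give the positive half of our result.

**Theorem 3.1.** *Let problem (2) satisfy (A1) and (A2), and let the data be $C^{k,1}$ in $x$ with $k=\max\{1,n-1\}$. Then there is a dense $G_\delta$ subset $E_0$ of $\operatorname{gph}\mathcal F$ such that*

$$
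D_M^*\mathcal F(\bar p,\bar y)(y^*)=\nabla_pF(\bar p,\bar x)^*y^*+D^*C(\bar p,\bar x)\big(\nabla_xF(\bar p,\bar x)^*y^*\big)\tag{13}
$$

*for all $(\bar p,\bar y)\in E_0$, all $\bar x\in M(\bar p,\bar y)$ and all $y^*\in K^*_{up}$. If $M$ is single-valued on $\operatorname{gph}\mathcal F$, then $E_0$ can be taken relatively open. If $Y$ is finite-dimensional, then (13) also holds for the normal coderivative.*

*Proof.* Take $E_0$ from Proposition 3.1. Proposition 3.2 gives the inclusion $\subset$. Since $s\le n$, the converse follows from (3), Proposition 2.1(iii) and Proposition 3.5. ∎

**Remark 3.1.** (i) The proof gives (13) at every persistent solution. It also shows that, at such a solution, the set (3) is unchanged when $N(h(\bar p,\bar x),\Theta)$ is enlarged to the normal space of the stratum. No regularity of $\Theta$ is needed, so complementarity constraints are covered.

(ii) Exceptional points do occur. Let $K=\mathbb R^2_+$, $C\equiv[-1,1]$ and $F(p,x)=(x^3,-x^3)$. At $\bar x=0$ and $y^*=(1,2)$, the left side of (13) is empty and the right side is $\{0\}$.

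We now show that the smoothness in Theorem 3.1 is optimal on the Hölder scale. Fix $\sigma\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing on $[0,1]$. For an interval $\Gamma=(a,b)$, put $\sigma_\Gamma(t)=\sigma((t-a)/(b-a))$.

**Theorem 3.2.** *Let $n\ge2$, $P\ne\{0\}$ and $K\ne\{0\}$. There is a problem (2) satisfying (A1) and (A2), with $\Theta$ a box, $F$ of class $C^\infty$, $h$ of class $C^{n-1,\alpha}$ for every $\alpha<1$, and $E\neq\emptyset$, such that*

$$
D_M^*\mathcal F(p,y)(y^*)=D_N^*\mathcal F(p,y)(y^*)\subsetneq\Lambda(p,x)(y^*)
$$

*for every $(p,y)\in E$, every $x\in M(p,y)$ and every $y^*\in Y^*$.*

*Proof.* Construct a Cantor set $W\subset[0,1]$ as follows. At stage $j\ge1$, remove from the middle of each of the $2^{j-1}$ remaining intervals an open gap of length $l_j=2^{1-j}/(j(j+1))$. This is possible because those intervals have length $2^{1-j}/j$. Put

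$$
c_j=\frac{2^n-2}{2^n-1}\,2^{-nj},\qquad\varphi=\sum_{j\ge1}c_j\sum_{\Gamma\text{ of stage }j}\sigma_\Gamma.
$$

The $j$th term has supremum norm $2^{j-1}c_j$. The gaps are disjoint, so for $0<\alpha<1$ its derivative has $C^{n-2,\alpha}$ norm

$$
O\big(c_j\,l_j^{-(n-1+\alpha)}\big)=O\big(j^{2n}2^{-(1-\alpha)j}\big).
$$

Both bounds are summable. Thus $\varphi$ is nondecreasing, belongs to $C^{n-1,\alpha}$ for every $\alpha<1$, and has zero derivative on $W$.

On an interval remaining after stage $j$, the function $\varphi$ increases by $\sum_{i>j}2^{i-j-1}c_i=2^{-nj}-c_j$. Hence $\varphi(t)=\sum_j\epsilon_j2^{-nj}$ for $t\in W$, where $\epsilon_j$ is $0$ or $1$ according as $t$ falls in the left or the right subinterval at stage $j$. Put

$$
f(x)=\sum_{i=1}^n2^{i-1}\varphi(x_i).
$$

Expansions in base $2^n$ show that $f(W^n)=f([0,1]^n)=[0,1]$. Also, $\nabla f=0$ on $W^n$.

Choose a $C^\infty$ function $\rho\ge0$ with zero set $W^n$, and nonzero elements $\kappa_0\in K$ and $p_0^*\in P^*$. Define

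$$
F(p,x)=\rho(x)\kappa_0,\qquad h(p,x)=\big(x,\ f(x)-\langle p_0^*,p\rangle\big),\qquad\Theta=[0,1]^n\times\{0\}.
$$

Then (A1) and (A2) hold, and $E=\Pi\times\{0\}$, where $\Pi=\{p\mid0\le\langle p_0^*,p\rangle\le1\}$. Both coderivatives of $\mathcal F$ at $(p,0)$ have the value $N(p,\Pi)$, which is $\{0\}$ or a half-line. Every $x\in M(p,0)$ lies in $W^n$, where $\nabla F=0$ and $\nabla f=0$. By (3), $\Lambda(p,x)(y^*)$ is the whole line $\mathbb Rp_0^*$. ∎

**Remark 3.2.** (i) This example has the domination property $\bar F(p)\subset\mathcal F(p)+K$, its set $\Theta$ is convex, and $\mathcal R\equiv\{0\}$ on its domain. Unless $\langle p_0^*,p\rangle$ is a dyadic rational, $M(p,0)$ is a singleton, so $M$ is inner semicontinuous there relative to its domain. At these points, the selection of $M$ is the only missing hypothesis for the equality in [25, Theorem 3.2(iv)].

(ii) The failure also occurs with a fixed feasible set. Take $K=\mathbb R^2_+$, $C\equiv[0,1]^n$ and $F=(f,\rho-f)$. Then $\mathcal F\equiv\{(t,-t)\mid0\le t\le1\}$, and the right side of (13) is always $\{0\}$. At each point, the left side is empty for $y^*=(1,2)$ or for $y^*=(2,1)$.

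(iii) With infinitely many decision variables, even a polynomial objective does not suffice. We use the Kupka–Bonic function [7, 16]. On $\ell_2$, with $a_j=2^{-j/3}$, put

$$
f(x)=\sum_j(3a_jx_j^2-2x_j^3),\qquad\rho(x)=\sum_jx_j^2(x_j-a_j)^2.
$$

On the zero set $\prod_j\{0,a_j\}$ of $\rho$, the function $f$ is critical and takes every value in $[0,1]$. So the argument of (ii) applies with the compact convex feasible set $\prod_j[0,a_j]$.

Our last result shows that no amount of smoothness extends Theorem 3.1 to the Fréchet coderivative or to all multipliers.

**Theorem 3.3.** *Let $P=\mathbb R$, $n=1$, $h(p,x)=x$ and $\Theta=[0,1]$. There are $C^\infty$ objectives, with $M$ single-valued on $E\neq\emptyset$, that have the following properties.*

(i) *For $K=\mathbb R^2_+$, at every point of $E$ the Fréchet version of (1) fails for $y^*=(1,2)$ or for $y^*=(2,1)$.*

(ii) *For $K=\mathbb R^3_+$, formula (13) fails at every point of $E$ for every $y^*=(1,1,-\varepsilon)$ with $\varepsilon>0$.*

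*Proof.* Let $W=\{\sum_jd_j5^{-j}\mid d_j\in\{0,2,4\}\}$. List the closed intervals of its construction as $I_1=[0,1],I_2,\dots$, in order of nonincreasing length. Then $|I_i|\ge i^{-3}$. Let $\sigma_i^-$ and $\sigma_i^+$ be the functions $\sigma_\Gamma$ for the second and the fourth fifth of $I_i$. Put

$$
u=\sum_i3^{-i}(\sigma_i^-+\sigma_i^+),\qquad v=\sum_i3^{-i}(\sigma_i^--\sigma_i^+),\qquad\rho=2\sum_i\sum_\pm3^{-i}\sigma_i^\pm(1-\sigma_i^\pm).
$$

These series converge in every $C^k$ norm, and $u'=v'=\rho'=\rho=0$ on $W$. The function $u$ is strictly increasing on $[0,1]$, and $|v(x)-v(x')|\le|u(x)-u(x')|$. Since $2t(1-t)\ge\min\{t,1-t\}$ on $[0,1]$, for each $x$ in a gap there is an endpoint $w\in W$ of that gap with

$$
0<|u(x)-u(w)|=|v(x)-v(w)|\le\rho(x).\tag{14}
$$

(i) Let $F=(\rho+u,\ \rho-u)$. By (14), no point of a gap is efficient. So $\mathcal F\equiv F(W)$ is a Cantor subset of the line $y_1+y_2=0$, and each of its points has a unique preimage. At each point, one of $\pm(1,-1)$ is a tangent direction of this set. Thus $\hat D^*\mathcal F(p,y)(y^*)$ is empty for one of the two stated multipliers. The right side of the Fréchet formula is $\{0\}$, because $\nabla F=0$ on $W$ and $C$ is constant.

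(ii) Let $F=(\rho+v,\ \rho-v,\ \rho+u)$. Again (14) excludes the gaps. For $x,x'\in W$, we have $F(x')\in F(x)-K$ exactly when $v(x')=v(x)$ and $x'\le x$. Hence $\mathcal F\equiv F(W_0)$, where $W_0$ consists of the smallest points of the fibers of $v|_W$. Preimages of efficient values are again unique.

For $x\in W$, the number $v(x)$ is the sum of $3^{-i}$ over those $i$ for which $x$ lies in the middle fifth of $I_i$. It determines this set of indices. A point with infinitely many digits $2$ is therefore alone in its fiber and belongs to $W_0$. A point whose digits are eventually $4$ is not in $W_0$, since changing one of these final digits to $0$ preserves $v$.

It follows that every $x\in W_0$ is a limit of points $x'\in W_0$ with $x'>x$. For these points,

$$
\langle-y^*,F(x')-F(x)\rangle=\varepsilon\big(u(x')-u(x)\big)=\varepsilon\|F(x')-F(x)\|_\infty.
$$

Give $\mathbb R^3$ the maximum norm. Then no pair $(p^*,-y^*)$ lies in $\hat N_{\varepsilon'}(e,E)$ for any $e\in E$ and any $\varepsilon'<\varepsilon$. Hence the left side of (13) is empty at every point, while the right side is $\{0\}$. ∎

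**Remark 3.3.** In example (i), even the restriction of $M$ to $E$ has no upper Lipschitzian selection at any point, because $\nabla F=0$ on $W$ and $W$ has no isolated points. Nevertheless, Theorem 3.1 applies to it. Example (ii) shows that the use of the order in Proposition 3.5 is essential. We have not decided whether generic exactness extends to multipliers on the boundary of $K^*_{up}$. For the normal coderivative with $\dim Y=\infty$, we have proved only the inclusion $\supset$ in (13).
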